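# Bracketing Metric Entropy and Uniform Central Limit Theorems for Sobolev Balls on Planar Sets Without Small Holes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal U$ be the unit ball of the intrinsically defined Sobolev space of integer order $k$ and exponent $p<\infty$ on an open set $\Omega\subseteq\mathbb R^2$, where $kp>2$ or $(k,p)=(2,1)$, and let $F$ be its envelope. Suppose that the diameters of the holes of $\Omega$ are bounded away from zero. We show that the $\mathcal L^r(\mu)$-bracketing metric entropy of $\mathcal U$ at size $\varepsilon\|F\|_{r,\mu}$ is at most $Cr\varepsilon^{-p}$, for every $r<\infty$ and every Borel measure with $0<\|F\|_{r,\mu}<\infty$. No boundary regularity is required, one constant serves for all simply connected domains, and the exponent is best possible. For $p<2$ it follows that $\mathcal U$ is a uniform Donsker class exactly when it is uniformly bounded. If $k\ge2$ and $kp>2$, both conclusions fail on a suitable bounded domain with small holes.

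**Keywords** Metric entropy with bracketing · Sobolev spaces on irregular domains · Envelope function · Uniform Donsker class · Whitney decomposition

## 1 Introduction

Limit theorems for empirical processes indexed by smooth functions are usually derived from entropy bounds, and these require some regularity of the set on which the functions are defined. For the Sobolev ball of order $k$ on a square, with $kp>2$, the entropy is of order $\varepsilon^{-2/k}$ by Birman and Solomyak [2]. Nickl and Pötscher [14] obtained bracketing bounds and Donsker theorems for weighted Besov and Sobolev balls on $\mathbb R^d$, and for their restrictions to arbitrary Borel sets. As they explain in [14, Sect. 3.2], this covers a space defined intrinsically on a domain provided that its elements extend to $\mathbb R^d$.

We ask what remains true without an extension theorem. More precisely, *does the envelope of an intrinsic Sobolev ball alone control its bracketing entropy, whatever the boundary looks like?*

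The earlier results closest to this question are of two kinds. Quantitative results on compactness are available under geometric hypotheses that provide a tree structure; see Evans and Harris [6] for ridged domains, and Vasil'eva [20] for entropy numbers on John domains and related sets. For arbitrary simply connected planar domains there are structural results, such as the extension criterion of Shvartsman and Zobin [18] and the approximation property established by Roginskaya and Wojciechowski [16]. Both of these papers cut the domain into pieces, as we shall do. For the general theory on irregular sets, including criteria for boundedness, see Maz'ya [13]. We know of no earlier bracketing bound valid on all simply connected domains.

In Sect. 3 we show that in the plane the answer is positive if $\Omega$ has no small holes. Relative to the norm of the envelope, the bracketing entropy is then $O(\varepsilon^{-p})$, uniformly in the measure and in the shape of $\Omega$. The exponent $p$ is attained on a simply connected comb. We also show, for $k\ge2$ and $kp>2$, that once small holes are allowed, a uniformly bounded Sobolev ball can have bracketing entropy of arbitrarily fast growth.

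Section 4 contains the consequences for empirical processes. For $p<2$ and sets without small holes, uniform boundedness, the universal Donsker property, and the uniform Donsker property are equivalent. This is a planar counterpart of the one-dimensional Theorem 2 in [14], and it likewise includes a case of limiting smoothness. Our results are confined to the plane, integer orders, and finite $p$. Auxiliary results and the construction of the counterexample are given in the Appendix.

## 2 Sobolev Spaces on Open Sets: Definition and Basic Properties

Throughout the paper,

$$k\in\mathbb N,\qquad 1\le p<\infty,\qquad\text{and either } kp>2\text{ or }(k,p)=(2,1).\tag{1}$$

Put $\sigma=k-2/p\ge0$, and let $\Pi$ be the space of polynomials on $\mathbb R^2$ of degree less than $k$. Unless indicated otherwise, positive constants $c,C$ depend only on $k$ and $p$.

**Definition 1** For a non-empty open set $\Omega\subseteq\mathbb R^2$, let $\mathsf W^k_p(\Omega)$ consist of the continuous functions $f:\Omega\to\mathbb R$ whose distributional derivatives satisfy

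$$\|f\|_\Omega:=\Big(\sum_{|\alpha|\le k}\|D^\alpha f\|_{L^p(\Omega)}^p\Big)^{1/p}<\infty .$$

Its closed unit ball is $\mathcal U$, and its *envelope* is $F(x)=F_\Omega(x)=\sup_{f\in\mathcal U}|f(x)|$.

We also write $\|f\|_S$ for Borel subsets $S$ of $\Omega$. By (1) and the Sobolev embedding theorem [1, Theorem 4.12], $\mathsf W^k_p(\Omega)$ is the usual Sobolev space with continuous representatives selected, and point evaluations are continuous. Thus $F$ is finite and lower semicontinuous. Testing with translates of a fixed bump function gives $F\ge c$.

**Definition 2** A *hole* of $\Omega$ is a bounded connected component of $\mathbb R^2\setminus\Omega$.

We use the Sobolev and Poincaré inequalities in the following form. Let $D$ be a translate of $\ell D_0$, where $D_0$ is a fixed bounded Lipschitz domain, and put $|h|_D=\sum_{m=0}^k\ell^{m-k}\|\nabla^mh\|_{L^p(D)}$. There is a continuous linear map $f\mapsto P_D\in\Pi$ such that

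$$\sup_D|h|\le C\ell^\sigma|h|_D,\qquad |f-P_D|_D\le C\|\nabla^kf\|_{L^p(D)}.\tag{2}$$

[Only finitely many shapes $D_0$ will occur.]

Rectangles have sides parallel to the axes. Dyadic squares are half-open, and two sets *touch* if their closures meet. A *ring* is a dyadic square from which at most one smaller dyadic square has been removed. The use of rings in adaptive approximation is due to Cohen, DeVore, Petrushev and Xu [5].

**Lemma 1**

1. *Let $T$ be a rectangle with longest side $L$, and put $E=L^k|T|^{-1/p}\|\nabla^kf\|_{L^p(T)}$. Then $\sup_T|f-P|\le CE$ for some $P\in\Pi$. If $T'\subseteq T$ is a rectangle with $|T'|\ge\beta|T|$, then every $P\in\Pi$ satisfies*
$$\sup_T|f-P|\le C_\beta\Big(\sup_{T'}|f-P|+E\Big).\tag{3}$$
2. *Let $S$ be a ring of side at most one with closure in $\Omega$. There is a continuous linear map $f\mapsto P_S\in\Pi$ with $\sup_S|f-P_S|\le C\|\nabla^kf\|_{L^p(S)}$.*

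*Proof* For Part 1, map $T$ affinely onto the unit square and apply (2). Then use that $\sup_T|P|\le C_\beta\sup_{T'}|P|$ on $\Pi$.

For Part 2, the case of a full square is (2). Otherwise write $S=R_0\setminus R_m$, where $R_0\supset\dots\supset R_m$ are successive dyadic squares. If $m\le2$, apply (2) again. If $m>2$, apply it to the interiors $D_j$ of $R_j\setminus R_{j+2}$, $0\le j\le m-2$, and put $a_j=\|\nabla^kf\|_{L^p(D_j)}$. Comparison on $D_j\cap D_{j+1}$ gives

$$\sup_{R_j}|P_{D_{j+1}}-P_{D_j}|\le C2^{-j\sigma}(a_j+a_{j+1}).$$

Hence $\sup_S|f-P_{D_0}|\le C\sum_j2^{-j\sigma}a_j$. This is at most $C(\sum_ja_j^p)^{1/p}$, because $\sigma>0$ or $p=1$. Finally, no point lies in more than two of the $D_j$. □

## 3 Bracketing Metric Entropy Bounds

For Borel functions $l\le u$, the bracket $[l,u]$ is the set of functions between them. Its $\mathcal L^r(\mu)$-size is $\|u-l\|_{r,\mu}$. We denote by $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})$ the logarithm of the least number of brackets of size at most $\varepsilon$ that cover $\mathcal F$.

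### 3.1 Open Sets Without Small Holes

The following is our main result.

**Theorem 1** *Assume (1). Let $0<\delta\le1$, and let $\Omega\subseteq\mathbb R^2$ be an open set all of whose holes have diameter at least $\delta$. Then, for every $1\le r<\infty$, every Borel measure $\mu$ on $\Omega$ with $0<\|F\|_{r,\mu}<\infty$, and every $\varepsilon>0$,*

$$H_{[]}\big(\varepsilon\|F\|_{r,\mu},\,\mathcal U,\,\|\cdot\|_{r,\mu}\big)\le Cr\,\varepsilon^{-p}.$$

*The constant $C$ depends only on $k$, $p$, and $\delta$.*

The geometric part of the proof is the next proposition, which is established in Sect. 3.2.

**Proposition 1** *Let $\Omega$ be as in Theorem 1. Let $\tau>0$, and let $\nu$ be a finite Borel measure on $\Omega$ with $\nu(\{x\})<\tau$ for all $x$. There are a countable Borel partition $(S_i)$ of $\Omega$ with $\nu(S_i)\le\tau$, and a closed subspace $Z\subseteq\mathsf W^k_p(\Omega)$ of codimension at most $C\nu(\Omega)/\tau$, such that*

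$$\sum_i\sup_{S_i}|f/F|^p\le C\|f\|_\Omega^p\qquad(f\in Z).\tag{4}$$

*Here $C$ depends only on $k$, $p$, and $\delta$.*

*Proof of Theorem 1* Constants may now depend on $\delta$. Let $\nu$ be a probability measure on $\Omega$, and put

$$H(\varepsilon)=H_{[]}(\varepsilon,\mathcal U/F,\|\cdot\|_{1,\nu}).$$

We first show that $H(\varepsilon)\le C\varepsilon^{-p}$.

Fix $n\in\mathbb N$, and let $A$ be the set of points of mass at least $1/n$. Apply Proposition 1 to $\nu(\cdot\setminus A)$ with $\tau=1/n$, and add the conditions $f|_A=0$. The resulting subspace $Z_n$ has codimension at most $Cn$. By merging cells we may assume that there are at most $n+1$ of them, each with $\nu(S_i\setminus A)\le2/n$. Merging preserves (4).

For $f\in\mathcal U\cap Z_n$ put $m_i=\lceil n^{1/p}\sup_{S_i}|f/F|\rceil$. By (4) and Hölder's inequality, $\sum_im_i\le Cn$, so at most $e^{Cn}$ vectors $(m_i)$ occur. The function $f/F$ lies in $[-w,w]$, where

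$$w=n^{-1/p}\sum_im_i\mathbf 1_{S_i\setminus A}.$$

Thus $(\mathcal U\cap Z_n)/F$ is covered by $e^{Cn}$ brackets of $\mathcal L^1(\nu)$-size at most $Cn^{-1/p}$.

We pass to the whole ball by a recursion modelled on the proof of Carl's inequality [4] given in [9]. A volume comparison in the quotient by $Z_n$ yields a set $\mathcal N\subseteq\mathcal U$ of at most $e^{Cn}$ functions whose image is a $1/5$-net of the image of $\mathcal U$. Therefore

$$\mathcal U\subseteq\mathcal N+3(\mathcal U\cap Z_n)+\tfrac14\,\mathcal U .$$

For $\varepsilon<2$, choose $n\le C\varepsilon^{-p}$ so that the brackets for the middle term have size at most $\varepsilon/2$. Adding brackets gives

$$H(\varepsilon)\le C\varepsilon^{-p}+H(2\varepsilon).$$

Since $H(\varepsilon)=0$ for $\varepsilon\ge2$, iteration gives $H(\varepsilon)\le C\varepsilon^{-p}$, uniformly in $\nu$.

By Lemma 6 in the Appendix, the bound $C\lceil r\rceil\varepsilon^{-p}$ then holds in $\mathcal L^r(\nu)$. Take $d\nu=F^r\,d\mu/\|F\|_{r,\mu}^r$ and multiply the brackets by $F$. □

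*Remark 1* (i) For a simply connected domain, bounded or not, one may take $\delta=1$. Every bounded domain with finitely many holes is also covered, since isolated points are removable for Sobolev functions.

(ii) The assertion is unchanged if $\mathcal U$ and $F$ are multiplied by the same positive Borel function. It therefore applies to weighted balls defined as in [14].

### 3.2 Cutting a Simply Connected Domain

Until the last step of this subsection, $G$ is a simply connected domain of diameter at most one, and $\varrho(x)=\operatorname{dist}(x,\partial G)$. We cut $G$ along shortest paths to the boundary. The combinatorial idea is that of the fundamental-cycle separators of Lipton and Tarjan [12]. Our cuts have infinitely many edges, and the point is that each of them nevertheless costs only a bounded number of linear conditions.

The *Whitney squares* are the maximal dyadic squares $Q\subset G$ whose side $\ell(Q)$ satisfies $\operatorname{dist}(Q,\partial G)\ge100\,\ell(Q)$. They partition $G$, and $100\,\ell(Q)\le\varrho\le203\,\ell(Q)$ on $\overline Q$. In particular, the sides of touching squares differ by a factor of at most two.

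The corners of these squares are the *vertices* of a plane graph whose *edges* run along their sides. Each edge separates two squares, each square has at most eight edges, and an edge at $v$ has length between $\varrho(v)/203$ and $\varrho(v)/100$.

Let $\Lambda(v)$ be the infimum of the lengths of the infinite edge paths starting at $v$. Then

$$\varrho(v)\le\Lambda(v)\le C\varrho(v).\tag{5}$$

Indeed, an infinite path of finite length converges to a boundary point, which gives the first inequality. For the second, take the segment from $v$ to a nearest boundary point. It touches infinitely many squares, but only boundedly many of each size. Their boundaries form an infinite connected graph that contains $v$ and has total length at most $C\varrho(v)$.

For each $v$ choose a neighbour $v'$ with $\Lambda(v)=|v-v'|+\Lambda(v')$, and call $vv'$ a *descending edge*. Following these edges from $v$ gives the *descending path* $\pi_v=(v_0,v_1,\dots)$. It converges to some $a\in\partial G$. By (5), the numbers $\Lambda_j=\Lambda(v_j)$ satisfy

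$$c\Lambda_j\le\varrho(v_j)\le|v_j-a|\le\Lambda_j,\qquad \tfrac12\Lambda_j\le\Lambda_{j+1}\le q\Lambda_j,\tag{6}$$

with an absolute constant $q<1$.

A *chain* is an integer-valued function on oriented edges that changes sign when the orientation is reversed. Edges and paths are regarded as chains. If $S$ is a union of Whitney squares, $\partial S(e)$ is the value of $\mathbf 1_S$ on the square to the left of $e$ minus its value on the square to the right. Let $\mathcal T$ be the graph whose nodes are the Whitney squares, two being joined if they share an edge that is not descending.

**Lemma 2** *The graph $\mathcal T$ is a tree. Suppose that $S$ is a union of Whitney squares and that $\partial S$ contains at most two non-descending edges $e_i$, oriented as in $\partial S$. Then*

$$\partial S=\sum_ie_i+\sum_j\epsilon_j\pi_j',\qquad\epsilon_j=\pm1,\tag{7}$$

*where the $\pi'_j$ are at most seven initial segments, finite or infinite, of descending paths. All of them lie on the boundary of $S$.*

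*Proof* Call a chain closed if, at every vertex, its values on the edges leaving that vertex sum to zero. Every chain $\partial S$ is closed.

A closed chain supported on descending edges is zero. Otherwise, among the vertices $v$ for which $vv'$ has a non-zero coefficient, choose one with maximal $\Lambda(v)$. [Only finitely many vertices have $\Lambda$ above a given positive number.] All other descending edges at $v$ come from vertices with larger $\Lambda$, so the chain is not closed at $v$.

Applied to the boundary of a component of $\mathcal T$, this shows that $\mathcal T$ is connected. A cycle in $\mathcal T$ would give a Jordan curve in $G$ that avoids all descending edges and encloses a vertex. As $G$ is simply connected, the interior of the curve lies in $G$. The descending path from the enclosed vertex would then have to cross the curve. Hence $\mathcal T$ is a tree.

If $e_i$ leads from $v_i$ to $w_i$, then $\partial S-\sum_i(e_i+\pi_{w_i}-\pi_{v_i})$ is closed and supported on descending edges, so it vanishes. Two descending paths coincide from their first common vertex on. Splitting these at most four paths at their starting and merging points gives at most seven edge-disjoint segments. On each of them $\partial S$ is constant, with value $0$ or $\pm1$. Discard those with value $0$. □

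For a vertex $v$, let $B_v$ be the disc with centre $v$ and radius $\varrho(v)/10$. These discs have bounded overlap. For a descending edge $e=vv'$ put $B_e=B_v$. For any other edge let $B_e$ be the disc of one of its endpoints. In either case $B_e$ contains every Whitney square touching $e$. Given $f\in\mathsf W^k_p(G)$, write

$$P_v=P_{B_v},\qquad a_v=\|\nabla^kf\|_{L^p(B_v)}.$$

The next lemma provides a bounded function whose jump across one segment nearly equals $f$.

**Lemma 3** *Let $\pi=(v_0,v_1,\dots)$ be a descending path, and let $\pi'$ consist of its first $N\le\infty$ edges. Suppose that $P_{v_0}=0$, and that $P_{v_N}=0$ if $N<\infty$. Put $A=(\sum_{v\in\pi'}a_v^p)^{1/p}$. There are a function $g\in\mathsf W^k_p(G)$ and a union $L$ of Whitney squares such that*

$$\|g\|_G+\sup_G|g|\le CA,\qquad \sum_e\big|\pi'(e)f-\partial L(e)g\big|_{B_e}^p\le CA^p.\tag{8}$$

*Proof* Let $a$ be the limit of $\pi$. For $1\le j\le N$ put $\Delta_j=P_{v_j}-P_{v_{j-1}}$ and $b_j=a_{v_{j-1}}+a_{v_j}$. For $j>N$ let both be zero. Compare the two polynomials on $B_{v_{j-1}}\cap B_{v_j}$. By (2), (6), and the equivalence of norms on $\Pi$,

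$$|\nabla^m\Delta_j|\le C\Lambda_j^{\sigma-m}b_j\quad\text{on }B(a,2\Lambda_j),\qquad0\le m\le k.\tag{9}$$

Fix a smooth function $\phi$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. With a small absolute constant $\kappa>0$, define

$$\phi_j(x)=\phi\Big(\frac{|x-a|}{\kappa\Lambda_j}\Big),\qquad g=\sum_{j\ge1}\phi_j\Delta_j .$$

The sum is locally finite in $G$. By (9),

$$\sup|\phi_j\Delta_j|\le C\Lambda_j^\sigma b_j,\qquad \|\nabla^m(\phi_j\Delta_j)\|_{L^p(\mathbb R^2)}\le C\Lambda_j^{k-m}b_j .$$

The first bounds sum to at most $CA$, because $\sigma>0$ or $p=1$. So do the second bounds when $m<k$. For $m=k$ the derivatives are supported in the annuli $\kappa\Lambda_j/2\le|x-a|\le\kappa\Lambda_j$, which have bounded overlap by (6). This proves the first inequality in (8).

On $B_{v_i}$ we have $c\Lambda_i\le|x-a|\le2\Lambda_i$. Hence, if $\kappa$ is small, there is an absolute integer $J$ such that on this disc $\phi_j=0$ for $j>i$ and $\phi_j=1$ for $j\le i-J$. It follows from (9) that

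$$\Big|\sum_{j\le i}\Delta_j-g\Big|_{B_{v_i}}\le C\sum_{i-J<j\le i}b_j .$$

The sum $\sum_{j\le i}\Delta_j$ equals $P_{v_i}$ for $i<N$ and zero for $i\ge N$. Together with (2), this gives

$$\sum_e\big|\pi'(e)f-\pi(e)g\big|_{B_e}^p\le CA^p.\tag{10}$$

It remains to find $L$ such that $\partial L(e)=\pi(e)$ whenever $g$ does not vanish identically on $B_e$. For such an edge, $B_e$ meets $B(a,\kappa\Lambda_0)$, and therefore lies in $D=B(a,2\kappa\Lambda_0)$.

Let $z$ be the last point of $\pi$ on the circle with centre $a$ through $v_0$. This circle is not contained in $G$, since $G$ is simply connected and $a\notin G$. Follow it from $z$ until it first meets $\partial G$. The resulting arc and the part of $\pi$ after $z$ form a cross-cut of $G$, which we orient towards $a$. It divides $G$ into two components, one on each side; see, e.g., [15, Chap. 2].

If a point $y\in\pi$ precedes $z$, the length of $\pi$ after $y$ is at least $|z-a|\ge c\Lambda_0$. By (6), this implies $|y-a|\ge c'\Lambda_0$. Thus, for small $\kappa$, the cross-cut coincides with $\pi$ inside $D$. Let $L$ be the union of the squares whose interiors lie in the left component. Then $\partial L(e)=\pi(e)$ whenever $B_e\subseteq D$, and (10) becomes the second inequality in (8). □

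**Lemma 4** *Let $S$ be as in Lemma 2. There is a closed subspace of $\mathsf W^k_p(G)$, of codimension at most $C$, on which*

$$\sup_S|f/F_G|\le Cb_S,\qquad\text{where}\quad b_S^p=\|f\|_S^p+\sum_{v\in\overline S}a_v^p .$$

*Proof* Require $P_v=0$ at all endpoints of the edges $e_i$ and the segments $\pi_j'$ in (7). Let $g_j$ and $L_j$ be given by Lemma 3 for $\pi_j'$. For each Whitney square $Q$ define a function on all of $G$ by

$$u_Q=\mathbf 1_{\{Q\subseteq S\}}\,f-\sum_j\epsilon_j\mathbf 1_{\{Q\subseteq L_j\}}\,g_j .$$

Let $h_e$ be the function assigned to the square on the left of $e$ minus that assigned to the square on the right. By (7),

$$h_e=\sum_ie_i(e)f+\sum_j\epsilon_j\big(\pi'_j(e)f-\partial L_j(e)g_j\big).$$

Using (2) for the first sum and (8) for the second, we obtain $\sum_e|h_e|_{B_e}^p\le Cb_S^p$.

Take a smooth partition of unity $(\psi_Q)$ on $G$, with $\psi_Q$ supported in the concentric square $\frac98Q$ and $|\nabla^m\psi_Q|\le C\ell(Q)^{-m}$ for $m\le k$. Put $u=\sum_Q\psi_Qu_Q$. On $Q$,

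$$u-u_Q=\sum_{Q'\text{ touching }Q}\psi_{Q'}(u_{Q'}-u_Q).$$

One passes from $Q$ to such a square $Q'$ by crossing at most two edges at a common vertex. The Leibniz rule and (2) therefore give

$$\|u-u_Q\|_Q+\sup_Q|u-u_Q|\le C\sum_{e\text{ touching }Q}|h_e|_{B_e}.$$

Summing $p$-th powers and using (8), we find that $u\in\mathsf W^k_p(G)$ and $\|u\|_G\le Cb_S$. For $x\in Q\subseteq S$ it follows that

$$|f(x)|\le|u(x)|+|u(x)-u_Q(x)|+\sum_j|g_j(x)|\le C\big(F_G(x)+1\big)b_S .$$

Since $F_G\ge c$, this is the assertion. □

*Proof of Proposition 1* First let $\Omega=G$ be as above. If $\nu(G)\le\tau$, take the trivial partition and impose no conditions.

Otherwise choose a root of $\mathcal T$, and assign to each node the union of the squares in its subtree. Along an infinite branch these sets decrease to the empty set. By König's lemma, only finitely many of them have measure exceeding $\tau$. Lemma 5 in the Appendix now removes at most $C\nu(G)/\tau$ squares and leaves at most $C\nu(G)/\tau$ pieces $S$. Each piece has measure at most $\tau$ and satisfies the hypothesis of Lemma 2. Impose the conditions of Lemma 4 for all pieces. Every vertex touches at most four squares, and the discs $B_v$ have bounded overlap, so

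$$\sum_S\sup_S|f/F_G|^p\le C\sum_Sb_S^p\le C\|f\|_G^p .$$

For each removed square $Q$, apply Lemma 5 to the tree of its dyadic subsquares. Only finitely many of these have measure exceeding $\tau$, since there is no atom of mass at least $\tau$. We obtain a partition of $Q$ into at most $C(1+\nu(Q)/\tau)$ rings of measure at most $\tau$. Impose $P_S=0$ for each ring $S$. By Part 2 of Lemma 1 and $F_G\ge c$, the rings also contribute at most $C\|f\|_G^p$ to (4). Altogether at most $C\nu(G)/\tau$ conditions have been imposed.

Now let $\Omega$ be general. Tile the plane by half-open squares $T$ of side $\delta/8$, and let $T^*$ be the concentric open square of side $\delta/4$. Each component $G$ of $\Omega\cap T^*$ is simply connected. Indeed, a Jordan curve in $G$ enclosing a point outside $\Omega$ would enclose a hole of diameter less than $\delta$.

Multiplication by a cutoff function that is supported in $T^*$ and equals one on $T$, followed by extension by zero, maps $\mathsf W^k_p(G)$ into $\mathsf W^k_p(\Omega)$ with norm at most $C_\delta$. Consequently $F_G\le C_\delta F_\Omega$ on $G\cap T$.

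Apply the first part to every pair $(T,G)$ with the measure $\nu(\cdot\cap T)$ on $G$, and intersect the resulting cells with $T$. The sets $G\cap T$ partition $\Omega$, so the codimensions add up to at most $C\nu(\Omega)/\tau$. The sets $G$ have bounded overlap, which gives (4). □

### 3.3 Sharpness of the Exponent and the Effect of Small Holes

**Proposition 2** *Assume (1). There is a bounded simply connected domain with bounded envelope such that, for all small $\varepsilon$,*

$$\sup_{\mathbb P}H_{[]}(\varepsilon,\mathcal U,\|\cdot\|_{1,\mathbb P})\ge c\,\varepsilon^{-p},$$

*the supremum being taken over all probability measures on the domain.*

*Proof* Add to $(0,1)^2$ the rectangles

$$T_j=(-L_j,L_j)\times\big(2^{-j},\,2^{-j}+L_j^{kp-1}\big),\qquad L_j=2^{-j-1},\quad j\ge1.$$

The numbers $L_j^k|T_j|^{-1/p}$ do not depend on $j$. The Sobolev inequality on the square and (3) with $P=0$ show that $F$ is bounded.

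Let $\zeta$ be smooth, equal to one on $(-\infty,-1/2]$ and zero on $[0,\infty)$. The functions $\zeta(x_1/L_j)\mathbf 1_{T_j}$ have disjoint supports and norms at most $C$. Hence there are points $x^1,x^2,\dots$ such that each $\omega\in\{-1,1\}^n$ has an $f\in\mathcal U$ with

$$f(x^j)=cn^{-1/p}\omega_j,\qquad j\le n.\tag{11}$$

By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ sign vectors that differ pairwise in at least $n/4$ places. Take $\mathbb P$ uniform on $x^1,\dots,x^n$, with $n$ a small multiple of $\varepsilon^{-p}$. □

Without the hypothesis on holes, boundedness of the envelope implies no rate at all.

**Theorem 2** *Let $k\ge2$, $1\le p<\infty$, and $kp>2$. There is a bounded planar domain with bounded envelope that has the following property. For every nonincreasing function $h:(0,\infty)\to(0,\infty)$, some probability measure $\mathbb P$ satisfies*

$$H_{[]}(\varepsilon,\mathcal U,\|\cdot\|_{1,\mathbb P})\ge h(\varepsilon)\quad\text{for all small }\varepsilon .$$

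*Proof* Let $p'$ be the conjugate exponent. Khintchine's inequality provides linear maps $J_n:\mathbb R^n\to\mathbb R^{2^n}$ with $c_1\|v\|_2\le\|J_nv\|_p\le\|v\|_2$. By the Hahn–Banach theorem, each unit vector $z\in\mathbb R^n$ has a vector $y_z$ with $\|y_z\|_{p'}\le1$ and $\langle J_nv,y_z\rangle=c_1\langle v,z\rangle$ for all $v$.

Let $z$ run through the standard basis and through $V_n=\{\pm n^{-1/2}\}^n$, and apply Proposition 3 in the Appendix. We obtain a bounded domain with bounded envelope, distinct points $x_{n,z}$, a constant $c_2>0$, and functions $f_v\in\mathcal U$, $v\in V_n$, with

$$|f_v(x_{n,z})-c_2\langle v,z\rangle|\le c_2/(20n).\tag{12}$$

Let $\mathbb P_n$ be uniform on $\{x_{n,z}:z\in V_n\}$. Suppose that a bracket contains $f_v$ for all $v$ in a set $A\subseteq V_n$ with $|A|>2^ne^{-n/8}$. Then $|A|>\sum_{i\le n/4}\binom ni$ by Hoeffding's inequality. By Sauer's lemma [17], $A$ realizes all sign patterns on some set $I$ of at least $n/4$ coordinates.

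For $z\in V_n$ choose $v(z)\in A$ that agrees with $z$ on $I$ and depends only on $z|_I$. The average of $\langle v(z)-v(-z),z\rangle$ over $V_n$ is $2|I|/n\ge1/2$. By (12), the bracket has $\mathcal L^1(\mathbb P_n)$-size greater than $c_2/3$. Therefore

$$H_{[]}(c_2/3,\mathcal U,\|\cdot\|_{1,\mathbb P_n})\ge n/8 .$$

For $\mathbb P=\sum_{j\ge1}2^{-j}\mathbb P_{n_j}$, the entropy is thus at least $n_j/8$ whenever $\varepsilon\le2^{-j}c_2/3$. Choose $n_j\ge8h(2^{-j-1}c_2/3)$. □

We do not decide whether the hypothesis on holes is needed when $k=1$ or $(k,p)=(2,1)$.

## 4 Applications to Empirical Process Theory

We use the terms $\mathbb P$-Donsker, universal Donsker, and $\mathfrak P$-uniform Donsker as in [14, Sect. 4]. The prefix $\mathfrak P$ is omitted for the family of all probability measures. Uniformity is meant in the sense of Giné and Zinn [7]. In particular, if $\mathcal U$ is uniformly Donsker, the Brownian bridges $\mathbb G_{\mathbb P}$ satisfy

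$$\lim_{\eta\to0}\ \sup_{\mathbb P}\ E\sup\big\{|\mathbb G_{\mathbb P}(f)|:f\in\mathcal U,\ \|f\|_{2,\mathbb P}\le\eta\big\}=0.\tag{13}$$

**Corollary 1** *Let $k\ge2$ and $1\le p<2$. Let $\Omega\subseteq\mathbb R^2$ be an open set whose holes have diameters bounded away from zero.*

1. *If $\lim_{M\to\infty}\sup_{\mathbb P\in\mathfrak P}\int_{\{F>M\}}F^2\,d\mathbb P=0$, then $\mathcal U$ is a $\mathfrak P$-uniform Donsker class.*
2. *The following are equivalent: $\mathcal U$ is uniformly Donsker; $\mathcal U$ is universally Donsker; $F$ is bounded.*

*Proof* By [19, Theorem 2.8.4], the $\mathfrak P$-uniform Donsker property follows from the stated envelope condition together with

$$\int_0^\infty\sup_{\mathbb P\in\mathfrak P}\sqrt{H_{[]}\big(\varepsilon\|F\|_{2,\mathbb P},\mathcal U,\|\cdot\|_{2,\mathbb P}\big)}\,d\varepsilon<\infty .$$

The integrand vanishes for $\varepsilon\ge2$ and is at most $C_\delta\varepsilon^{-p/2}$ by Theorem 1. This proves Part 1, and shows that a bounded envelope implies the uniform Donsker property.

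If $\mathcal U$ is universally Donsker, each of its elements is square integrable for every probability measure, and hence bounded. The uniform boundedness principle, applied to the point evaluations, shows that $F$ is bounded. □

*Remark 2* For a single measure and $1<p\le2$, the condition $F\in\mathcal L^2(\mathbb P)$ implies the Donsker property on every open set. Indeed, the dual of $\mathsf W^k_p(\Omega)$ is separable and of type 2, so the central limit theorem of Hoffmann-Jørgensen and Pisier [10] applies to the random evaluation functional. What Corollary 1 adds is the uniformity and the case $p=1$. The next corollary shows that both depend on the geometry.

**Corollary 2**

1. *For $p\ge2$ and $kp>2$, the ball on the simply connected domain of Proposition 2 is not uniformly Donsker.*
2. *The ball on the domain of Theorem 2 is not uniformly Donsker, even if $p<2$.*
3. *For $p=1$ and $k\ge3$, there is a bounded planar domain with bounded envelope on which $\mathcal U$ is not universally Donsker.*

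*Proof* In Part 1 use (11). In Part 2 use (12) with the standard basis vectors $z$. In both cases we obtain numbers $t_n\to0$ with $t_n\sqrt n\ge c$, and $n$ points $x^j$, such that each sign vector $\omega$ has an $f\in\mathcal U$ with $t_n\le\omega_jf(x^j)\le3t_n$ for all $j$.

Let $\mathbb P$ be uniform on these points. The functions just described have $\|f\|_{2,\mathbb P}\le3t_n$. With independent standard normal variables $\xi_j$ and their mean $\bar\xi$, we may write

$$\mathbb G_{\mathbb P}(f)=n^{-1/2}\sum_j(\xi_j-\bar\xi)f(x^j).$$

Taking $\omega_j=\operatorname{sign}(\xi_j-\bar\xi)$ shows that the expected supremum over these functions is at least $c't_n\sqrt n$ for $n\ge2$. This contradicts (13).

For Part 3 let $n_m=8^m$, and index the coordinates of $\mathbb R^{N_m}$ by $\omega\in\{-1,1\}^{n_m}$. Apply Proposition 3 with $\eta_m=1/2$ to the vectors $y_j=(\omega_j)_\omega$, $j\le n_m$. Taking for $u$ the standard basis vectors, we see that $\mathcal U$ realizes all sign patterns on the $m$-th group of points, with absolute values at least $c_0/2$, by functions that vanish on the other groups.

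Let $\mathbb P$ spread mass $2^{-m}$ uniformly over the $m$-th group. The isonormal process $f\mapsto\sum_x\mathbb P(\{x\})^{1/2}\xi_xf(x)$ has expected supremum at least $c(2^{-m}n_m)^{1/2}$ for every $m$. It is therefore not sample bounded on $\mathcal U$; see [11, Chap. 3]. Since $\sup_{f\in\mathcal U}|\mathbb Pf|<\infty$, neither is $\mathbb G_{\mathbb P}$. □

## Appendix

We begin with two elementary lemmas. The first is a standard way of partitioning a tree.

**Lemma 5** *Consider a rooted tree in which each node has at most eight children. Assign Borel sets $A_t$ to the nodes so that the sets of the children of $t$ are disjoint subsets of $A_t$. Let $M=\nu(A_{\rm root})<\infty$, and suppose that $\nu(A_t)>\tau$ for only finitely many $t$.*

*Then one can remove at most $1+2M/\tau$ nodes, including the root, so that at most $8(1+2M/\tau)$ components remain. Each component is the subtree of a node $t$, less the subtree of at most one node $t'$, and satisfies $\nu(A_t\setminus A_{t'})\le\tau$. [If there is no $t'$, put $A_{t'}=\emptyset$.]*

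*Proof* Call $\nu(A_t\setminus\bigcup_{s\text{ marked}}A_s)$ the residual mass of $t$. As long as some node has residual mass greater than $\tau$, mark a deepest such node. This stops after at most $M/\tau$ steps. Remove the marked nodes, their pairwise nearest common ancestors, and the root. The two counts follow.

The removed set is closed under taking nearest common ancestors. Hence at most one removed node $t'$ has its parent in a given component. Let $t$ be the top node of that component. Consider the moment just before an ancestor of $t$ is first marked, or the end of the procedure if none is. At that moment $t$ has residual mass at most $\tau$, and every marked set that meets $A_t$ lies in $A_{t'}$. □

**Lemma 6** *Let $\mathcal F$ be a class of Borel functions bounded by one. If $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{1,\nu})\le H$ for all probability measures $\nu$, then $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{m,\nu})\le mH$ for all such $\nu$ and all $m\in\mathbb N$.*

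*Proof* Use induction on $m$, truncating all brackets at $\pm1$. Consider a bracket of width $w$ with $\int w^{m-1}d\nu\le\varepsilon^{m-1}$. If this integral is zero, keep the bracket. Otherwise apply the hypothesis to the probability measure proportional to $w^{m-1}d\nu$, and intersect the given bracket with each of the at most $e^H$ new ones. If a new bracket has width $w'$, then

$$\int\min(w,w')^m\,d\nu\le\int w'w^{m-1}\,d\nu\le\varepsilon^m.\qquad\square$$

It remains to construct the domains used in Theorem 2 and Corollary 2. They imitate systems of levers. Realizing prescribed linear relations by mechanical networks is an idea from elasticity; see Camar-Eddine and Seppecher [3] and, for planar networks, Guevara Vasquez, Milton and Onofrei [8].

**Proposition 3** *Let $k\ge2$, $1\le p<\infty$, and $kp>2$. For each $m\in\mathbb N$, let $Y_m$ be a finite subset of the unit ball of $\ell_{p'}^{N_m}$, and let $\eta_m>0$. There are a bounded planar domain with bounded envelope and distinct points $x_{m,y}$ in it with the following property. For each $m$ and each $u\in\mathbb R^{N_m}$ with $\|u\|_p\le1$, some $f\in\mathcal U$ vanishes at all $x_{m',y}$ with $m'\ne m$ and satisfies*

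$$|c_0^{-1}f(x_{m,y})-\langle u,y\rangle|\le\eta_m\qquad(y\in Y_m).$$

*Here $c_0>0$ depends only on $k$ and $p$.*

*Proof* For each $m$ we attach a small appendage to $\Omega_0=(0,1)^2$. Fix $m$, and write $N=N_m$ and $Y=Y_m$.

*Step 1: A computation using only neighbouring registers.* Consider a row of registers whose contents are linear functions of $u$. Initially there is one register, with content zero. Two operations are allowed:

- Delete a register.
- Choose $\lambda>1$ and registers $a,b$ that are adjacent or equal. Insert next to both a register with content
$$z=z_b+\lambda(z_a-z_b+w).\tag{14}$$

In (14), $w$ is either zero or an *input* $u_j$, and each input is used exactly once.

With $a=b$ we can copy a register and create the contents $2u_j$. Given neighbouring contents $(\alpha,\beta)$, insert $\gamma=2\alpha-\beta$ between them. Between $\alpha$ and $\gamma$ we can then insert

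$$\gamma+(1+\vartheta)(\alpha-\gamma)=(1-\vartheta)\alpha+\vartheta\beta,\qquad0<\vartheta\le1 .$$

Thus convex combinations of neighbours are available. For $\vartheta=1$ the row reads $(\alpha,\beta,\gamma,\beta)$. Inserting the average of the last two entries and deleting the superfluous registers leaves $(\beta,\alpha)$. So neighbours can also be exchanged.

Using copies of the zero register, we can change signs and multiply by any $\lambda>1$. Hence we can compute $\langle u,y\rangle/(2N)$ as a convex combination of $0$ and the $\pm2u_j$, and then multiply it by $2N$. After finitely many operations the row contains $\langle u,y\rangle$ for every $y\in Y$. The operands and results of these procedures are bounded by $2\|u\|_p$, and the auxiliary contents by $14\|u\|_p$.

*Step 2: Beams and pins.* We call the first coordinate the height. Number the operations, and choose $1/k>s_1>s_2>\dots>0$ with small successive ratios. Represent the register created by operation $i$ by the *beam* $(ks_{i'},ks_i)\times I_i$, where $i'$ is the operation that deletes it. The lower end is zero if it is never deleted. The initial beam, numbered $0$, has upper end $2$. Choose the open intervals $I_i$, with closures in $(0,1)$, so that the intervals of each row have disjoint closures and appear in the order of that row.

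Put $R(x)=\prod_{j=1}^{k-1}(1-x/j)$. If operation $i$ is (14), choose $\xi\in(0,1)$ with $R(\xi)=1/\lambda$. Beam $i$ is *pinned* to beam $b$ at the heights $s_i,2s_i,\dots,(k-1)s_i$, and to beam $a$ at the height $\xi s_i$. For small ratios all pins have different heights, and no other beam lies between two pinned beams at the height of their pin.

Define polynomials $P_i[u]$ of degree less than $k$ in the height by $P_0[u]=0$ and

$$P_i[u](js_i)=P_b[u](js_i)\quad(1\le j<k),\qquad P_i[u](\xi s_i)=P_a[u](\xi s_i)+w .$$

They are linear in $u$. Let all ratios $s_{i+1}/s_i$ tend to zero. By induction, $P_i[u](s_ix)$ converges coefficientwise to $z_b+(z_i-z_b)R(x)$. Indeed, at scale $s_i$ the earlier polynomials converge to the constants $z_a$ and $z_b$, and $R(0)=1$.

Fix the ratios so small that

$$|P_i[u]|\le C\|u\|_p\quad\text{at all heights of beam }i,\tag{15}$$

and so that each $y\in Y$ has its own beam containing a point, near height zero, where $|P_i[u]-\langle u,y\rangle|\le\eta_m\|u\|_p$. The constant $C$ does not depend on $m$.

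*Step 3: The appendage.* Choose $\ell>0$ so that the intervals $[h-\ell,h+\ell]$ around the heights of the pins are disjoint and contain no end of a beam. Let $0<\eta<\ell/3$.

For a pin at height $h$ between beams $i$ and $j$, prolong $I_i$ and $I_j$ across two thirds of the gap between them, obtaining intervals $I_i^+$ and $I_j^+$. Attach to the two beams the *teeth*

$$(h-\ell,h-\eta)\times I_i^+\qquad\text{and}\qquad(h+\eta,h+\ell)\times I_j^+ .$$

Fix $k$ distinct points at height $h$ in the middle third of the gap. Centre at each of them a *neck*, that is, a narrow open rectangle occupying the heights $(h-3\eta,h+3\eta)$. The first third of each neck lies in one tooth, and the last third in the other.

Fix $0<\theta<\min(1,\sigma)$, and put $\rho=p(k-\theta)-1>1$. For $0<t<2^{-m-1}$, map the whole figure by

$$\Phi(x)=\big(t(x_1-1),\ 2^{-m}+t^\rho x_2\big).$$

The image is connected and meets $\Omega_0$ only in the upper part of beam $0$. Different appendages are disjoint. The points $x_{m,y}$ are the images of the points chosen in Step 2.

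After this mapping every neck has length $L=6\eta t$. We choose its width so that its area is $(\varkappa L^k)^p$, where $\varkappa=1$ at a pin carrying an input and $\varkappa=1/t$ at every other pin. Since $kp>2$, the width is $o(L)$ as $\eta\to0$ for fixed $t$. We always take $\eta$ so small that the necks are disjoint, fit into the teeth, and are longer than they are wide.

*Step 4: The envelope is bounded.* Let $f$ have norm at most one on the union of $\Omega_0$ and the appendage. In this step $o(1)$ refers to $t\to0$ and is uniform in $f$ and $\eta$.

For the image of a beam or a tooth, the quantity $E$ in Lemma 1 is $O(t^\theta)$. That lemma gives polynomials $\widetilde P_i\in\Pi$ with $f\circ\Phi=\widetilde P_i+o(1)$ on beam $i$ and on its teeth. The Sobolev ball on $\Omega_0$ is bounded and uniformly equicontinuous. By (3), we may therefore take $\widetilde P_0$ to be a constant with $|\widetilde P_0|\le C$.

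Apply (3) to a neck $T$ joining beams $i$ and $j$, once from each end. At its centre we obtain

$$|\widetilde P_i-\widetilde P_j|\le C\varkappa^{-1}\|\nabla^kf\|_{L^p(T)}+o(1).\tag{16}$$

At a pin without an input, the right side is $o(1)$. If the pin between beams $i$ and $a$ carries the $l$-th input, define $u_l$ to be the value of $\widetilde P_i-\widetilde P_a$ at the centre of its first neck. The necks are disjoint, so (16) gives $\|u\|_p\le C+o(1)$.

A polynomial in $\Pi$ is determined by its values at $k$ points on each of $k-1$ parallel lines and at one point off these lines. Induction over the beams therefore gives

$$\widetilde P_i=\widetilde P_0+P_i[u]+o(1)$$

coefficientwise. Fix $t$ sufficiently small. Then (15) shows that $|f|\le C$ on all beams and teeth. The same follows on the necks from (3) with $P=0$. The constant does not depend on $m$.

*Step 5: Interpolation.* Given $u$, let $f\circ\Phi=P_i[u]$ on beam $i$ and its teeth, and let $f=0$ outside the appendage. On a neck leading from a tooth of beam $i$ up to a tooth of beam $j$, put

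$$f\circ\Phi=P_i[u]+\chi\Big(\frac{x_1-h}{\eta}\Big)\big(P_j[u]-P_i[u]\big),$$

where $\chi$ is a fixed smooth function equal to zero on $(-\infty,-1]$ and one on $[1,\infty)$. Then $f$ is smooth, and locally it depends only on the height.

The beams and teeth have total area $O(t^{p(k-\theta)})$. On them the derivatives of order less than $k$ are $O(t^{1-k})\|u\|_p$, and those of order $k$ vanish. Their contribution to the norm is $O(t^{1-\theta})\|u\|_p$. This is at most $\|u\|_p$ if $t$ was chosen small enough.

On a neck, $|P_j[u]-P_i[u]|$ equals $|w|$ at height $h$. By the Leibniz rule and the choice of the area, the neck contributes at most $C\varkappa|w|+o(1)\|u\|_p$, where now $\eta\to0$ with $t$ fixed. Here either $w=0$, or $\varkappa=1$ and $w=u_l$. Each input occurs on exactly $k$ necks.

For small $\eta$ the norm of $f$ is therefore at most $C\|u\|_p$, with $C$ independent of $m$. Put $c_0=1/C$. Then $c_0f$ has the required properties. □
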